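# Inexact Fixed Points Can Make Regret Matching Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret-matching algorithm turns past regrets into a stochastic matrix and plays a fixed point of that matrix. We show that solving the fixed-point equation inexactly can reduce the number of rounds needed exponentially. Throughout, rewards lie in $[0,1]$ and are fully observed, and regret is measured on mixed strategies. With $n\ge 2000$ actions, conditional smooth fictitious play with logit responses can have average swap regret at least $1/50$ for $n/1000$ rounds, at every temperature. If its responses tremble with probability $\epsilon/5$, the same procedure, suitably tuned, has average swap regret at most $\epsilon$ after $(\log n/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$ rounds.

The upper bound covers a class of link functions that includes exponential and smoothed polynomial links. It also covers transformations that vary with time. Suppose that at most $\mu$ transformations alter any one action, and that each sends that action to at most $\sigma$ others over time. For fixed $\epsilon\in(\frac1{K+1},\frac1K)$, regret matching with $K$ steps of power iteration reaches average conditional regret $\epsilon$ in $O(\sigma^{K-1}\log^K\mu)$ rounds, whatever the number of actions. For large $\mu$, this order is optimal among all algorithms in the worst case over such families. For swap regret, the optimal number of rounds is $\Theta(\log^K n)$.

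## 1. Introduction

In this paper, we ask how quickly regret matching can learn when the action set is large. Greenwald, Li and Marks (2006) bound the regret of these algorithms in terms of a link function and the *maximal activation* of a set $\Phi$ of action transformations. They close by proposing to study other link functions, activation functions, and transformations that vary with time.

For swap regret over $n$ actions, their bounds, like those of Blum and Mansour (2007), say nothing until about $n$ rounds have passed. Dagan et al. (2024) and Peng and Rubinstein (2024) showed that polylogarithmically many rounds suffice for any fixed accuracy. To do so, they gave up fixed points in favor of a hierarchy of learners that are frozen and restarted on a prescribed schedule.

We show that the classical design needs only a small change to be this fast. Each action keeps its average conditional regrets, and a link function turns them into one row of a stochastic matrix. The agent then follows the resulting Markov chain for a short time from a fixed starting distribution. There are no restarts, and the horizon need not be known. We prove three results, all for bounded, fully observed rewards and for the regret of mixed strategies.

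1. **Inexact fixed points are fast.** For every link function that is regular in the sense of Definition 2, we bound the regret independently of the number of actions (Theorem 7). In particular, the conditional smooth fictitious play of Fudenberg and Levine (1999), run on mixed strategies with trembling logit responses, reaches any fixed accuracy in polylogarithmically many rounds (Corollary 11).

2. **Exact fixed points can be slow.** Without the trembles, that procedure needs $\Omega(n)$ rounds in the worst case, at every temperature (Theorem 12).

3. **Truncated regret matching is optimal.** For a fixed accuracy $\epsilon$ that is not the reciprocal of an integer, we determine the worst-case number of rounds up to a factor depending only on $\epsilon$. We do this for swap regret, and for time-varying transformations with given spread and large maximal activation (Theorems 10 and 13).

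The idea behind the upper bound is simple. Once an action has received a small fraction of its eventual weight, its row of the matrix travels only a short total distance. That row therefore points to few actions over the rest of the game, and short walks can reach only a few actions. A stationary distribution depends on arbitrarily long walks, and it can be led to a new action in every round.

Section 2 sets out the framework, and Section 3 defines the algorithms. We prove the general bound in Section 4 and apply it to particular links in Section 5. Section 6 contains the lower bounds, and Section 7 discusses earlier work.

## 2. Formal Framework

In this section, we define the decision problem, the transformations, the regret, and the link functions that we use.

### 2.1 Online Decision Problems

Let $A$ be a set of $n$ actions. We write distributions in $\Delta(A)$ as row vectors, and $e_a$ for the point mass on $a$. A *time-varying transformation* $\phi$ is a sequence of maps $\phi_t:A\to\Delta(A)$. Given a finite set $\Phi$ of them, round $t$ has three steps:

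1. the maps $\phi_t$, for $\phi\in\Phi$, are revealed;
2. the agent chooses $q_t\in\Delta(A)$;
3. a reward vector $r_t\in[0,1]^A$ is revealed, and the agent earns $q_t\cdot r_t$.

Our algorithms are deterministic and our upper bounds hold for every sequence. They therefore hold against adaptive opponents.

### 2.2 Action Transformations

For each action $a$, the agent knows a *menu* $\Phi_a\subseteq\Phi$ that contains every transformation that ever alters $a$.

**Definition 1** *The* maximal activation *of $\Phi$ is $\mu=\max_a|\Phi_a|$. Given $\sigma\ge1$, we say that $\Phi$ has* spread *at most $\sigma$ if, for all $a$ and all $\phi\in\Phi_a$,*
$$\sum_{b\ne a}\ \sup_t\ \phi_t(a)(b)\le\sigma .$$

A transformation that does not vary with time has spread at most 1. This remains true if it is switched on and off by an arbitrary activation function $I_t(a)\in[0,1]$, so that $\phi_t(a)=I_t(a)\psi(a)+(1-I_t(a))e_a$. A transformation that sends each action to at most $\sigma$ other actions over time has spread at most $\sigma$.

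We pad each menu with copies of the identity, so that it has exactly $\mu$ entries.

### 2.3 Conditional Regret

The instantaneous regret vector of action $a$ is $\rho_t(a)\in[-1,1]^\mu$, with entries $\rho_t^\phi(a)=\phi_t(a)\cdot r_t-r_t(a)$ for $\phi\in\Phi_a$. The *conditional regret* is
$$\mathrm{Reg}_T=\sum_{a\in A}\ \max_{\phi\in\Phi_a}\Big(\sum_{t=1}^T q_t(a)\,\rho_t^\phi(a)\Big)^{+}.$$
Each action may use its own transformation, so $\mathrm{Reg}_T$ is at least the regret of the strategies $q_t$ to any single $\phi\in\Phi$. If $\Phi_a$ consists of the constant maps onto the actions $b\neq a$, then $\mathrm{Reg}_T$ is the *swap regret*. In that case $\mu=n-1$ and $\sigma=1$.

Greenwald, Li and Marks (2006) measure regret on sampled actions, whereas we measure it on mixed strategies. The distinction matters. Against adaptive opponents, the swap regret of sampled actions cannot be made small in $o(n)$ rounds (Blum and Mansour, 2007; Ito, 2020).

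### 2.4 Link Functions

**Definition 2** *Let $g:\mathbb R^\mu\to\mathbb R^\mu_+$ be a subgradient of a convex function $G:\mathbb R^\mu\to\mathbb R$. The link $g$ is* $(\beta,\delta)$-regular *if*

*(i) $\|g(x)\|_1\le1$ for all $x$;*

*(ii) $G(x+y)\le G(x)+g(x)\cdot y+\frac\beta2\|y\|_\infty^2$ for all $x,y$;*

*(iii) $\max_i x_i^+\le G(x)-G(0)+\delta$ for all $x\in[-1,1]^\mu$.*

In the terminology of Greenwald, Li and Marks, condition (ii) says that $\langle G,g,\frac\beta2\|\cdot\|_\infty^2\rangle$ is a *Gordon triple*. We use the following standard consequence, which is proved in Appendix A.

**Lemma 3** *A $(\beta,\delta)$-regular link satisfies $\|g(x)-g(x')\|_1\le\beta\|x-x'\|_\infty$ for all $x,x'$.*

## 3. Regret Matching with Inexact Fixed Points

In this section, we define two algorithms and show that they nearly satisfy Blackwell's condition.

### 3.1 The Algorithms

In round $t$, the agent gives each action a weight $w_t(a)\ge0$. It maintains the total weight and the average regret vector of each action:
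$$N_t(a)=\sum_{s\le t}w_s(a),\qquad x_t(a)=\frac1{N_t(a)}\sum_{s\le t}w_s(a)\rho_s(a). \tag{1}$$
Here and below $0/0=0$. A regular link $g$ defines a matrix with rows
$$M_t(a,\cdot)=e_a+\sum_{\phi\in\Phi_a}g_\phi(x_{t-1}(a))\,\big(\phi_t(a)-e_a\big). \tag{2}$$
This matrix is stochastic by Definition 2(i). Fix any starting distribution $\pi\in\Delta(A)$.

**Algorithm 1** Inexact regret matching

> **for** $t=1,2,\dots$ **do**
>
> 1. Form $M_t$ by (2).
> 2. Choose $q_t$ and $w_t$ according to the version being run.
>    - *Damped*, with $\alpha\in(0,1)$: solve $q_t=\alpha\pi+(1-\alpha)q_tM_t$, and set $w_t=q_t$.
>    - *Truncated*, with integer $K\ge1$: set $q_t=\frac1{K+1}\sum_{k=0}^{K}\pi M_t^k$ and $w_t=\frac1{K+1}\sum_{k=0}^{K-1}\pi M_t^k$.
> 3. Play $q_t$, observe $r_t$, and update (1).

The damped version plays the stationary distribution of the chain in which each row trembles to $\pi$ with probability $\alpha$. Setting $\alpha=0$ gives the *exact* version, $q_t=q_tM_t$. The truncated version plays its last iterate but does not count it in the weights.

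In both inexact versions,
$$w_t=\sum_{k\ge0}\omega_k\,\pi M_t^k,\qquad \omega_0\ge\omega_1\ge\dots\ge0,\qquad \sum_k\omega_k\le1. \tag{3}$$
For the damped version, $\omega_k=\alpha(1-\alpha)^k$. For the truncated version, $\omega_k=1/(K+1)$ if $k<K$, and $\omega_k=0$ otherwise.

### 3.2 Complexity

For swap regret with the links of Section 5, both versions use $O(n^2)$ space. A round of the truncated version takes time $O(Kn^2)$. A round of the damped version solves one $n\times n$ linear system, as the exact version does.

### 3.3 An Approximate Blackwell Condition

Let $D_t=\sum_a w_t(a)\,g(x_{t-1}(a))\cdot\rho_t(a)$. An exact fixed point makes $D_t$ zero.

**Lemma 4** *In the damped version, $D_t\le\alpha$. In the truncated version, $D_t\le(q_t-w_t)\cdot r_t$.*

**Proof** By (2), $D_t=(w_tM_t-w_t)\cdot r_t$. In the damped version, $w_tM_t-w_t=\alpha(q_tM_t-\pi)$. In the truncated version, the sum telescopes:
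$$w_tM_t-w_t=\frac{\pi M_t^K-\pi}{K+1}=q_t-w_t-\frac{\pi}{K+1}.$$
Both claims now follow from $r_t\in[0,1]^A$. ■

## 4. A General Bound on Inexact Regret Matching

We first reduce the regret to the quantity
$$E_T=\sum_{t=1}^T\sum_{a}w_t(a)\,\chi_t(a),\qquad \chi_t(a)=\min\Big\{4,\ \frac{2\beta\,w_t(a)}{N_t(a)}\Big\}.$$
It is large when the agent keeps moving to actions that it has hardly played before.

**Lemma 5** *For a $(\beta,\delta)$-regular link and any nonnegative weights with $\|w_t\|_1\le1$,*
$$\sum_a N_T(a)\max_\phi x_T^\phi(a)^+\ \le\ \delta T+\sum_{t=1}^T D_t+E_T .$$

**Proof** Fix $a$ and omit it from the notation. Consider a round with $w_t>0$, and put $y=x_t-x_{t-1}$. Then
$$y=\frac{w_t}{N_t}(\rho_t-x_{t-1}),\qquad \|y\|_\infty\le \frac{2w_t}{N_t}. \tag{4}$$
By Definition 2(ii), the remainder $G(x_t)-G(x_{t-1})-g(x_{t-1})\cdot y$ is at most $\frac\beta2\|y\|_\infty^2$. By convexity, it is also at most $(g(x_t)-g(x_{t-1}))\cdot y\le2\|y\|_\infty$. So $N_t$ times the remainder is at most $w_t\chi_t$. It follows that
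$$
\begin{aligned}
N_tG(x_t)-N_{t-1}G(x_{t-1})
&\le w_t\big[G(x_{t-1})-g(x_{t-1})\cdot x_{t-1}\big]+w_t\,g(x_{t-1})\cdot\rho_t+w_t\chi_t\\
&\le w_tG(0)+w_t\,g(x_{t-1})\cdot\rho_t+w_t\chi_t .
\end{aligned}
$$
The second line uses convexity again. The inequality is trivial when $w_t=0$. Summing over $t$ and $a$ gives
$$\sum_aN_T(a)\big(G(x_T(a))-G(0)\big)\le\sum_tD_t+E_T .$$
Now apply Definition 2(iii), together with $\sum_aN_T(a)\le T$. ■

The next lemma is the heart of the analysis. Its bound does not involve $n$.

**Lemma 6** *Let the link be $(\beta,\delta)$-regular, let $\Phi$ have spread at most $\sigma$, and let the weights satisfy (3). For $\theta\in(0,1)$, put*
$$\ell=1+\ln(1/\theta),\qquad \lambda=1+\sigma(1+2\beta\ell).$$
*Then, for all integers $K,T\ge1$,*
$$E_T\le 4T\Big(K\theta+\sum_{k\ge K}\omega_k\Big)+2\beta\ell\,\lambda^{K-1}.$$

**Proof** Call $a$ *young* in round $t\le T$ if $N_t(a)\le\theta N_T(a)$, and *mature* otherwise. The young rounds of $a$ form an initial segment, in which $a$ has total weight at most $\theta N_T(a)$. Hence
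$$\sum_{t\le T}\ \sum_{a\text{ young in }t}w_t(a)\le\theta T. \tag{5}$$
In the first mature round of $a$, we have $w_t(a)/N_t(a)\le1$. In each later round, this ratio is at most $\ln(N_t(a)/N_{t-1}(a))$. Hence
$$\sum_{t:\ a\text{ mature in }t}\frac{w_t(a)}{N_t(a)}\le\ell. \tag{6}$$

*Step 1: one matrix dominates all mature rows.* Let $\overline M(a,b)$ be the maximum of $M_t(a,b)$ over the rounds in which $a$ is mature, or $0$ if there are none. We claim that every row of $\overline M$ sums to at most $\lambda$.

Let $\tau,\dots,T$ be the mature rounds of $a$. By Lemma 3, (4) and (6),
$$\sum_{\phi\in\Phi_a}\ \max_{\tau\le t\le T}g_\phi(x_{t-1}(a))\ \le\ 1+\sum_{t=\tau}^{T-1}\|g(x_t(a))-g(x_{t-1}(a))\|_1\ \le\ 1+2\beta\ell .$$
For $b\ne a$, we have $M_t(a,b)=\sum_\phi g_\phi(x_{t-1}(a))\,\phi_t(a)(b)$. Bound each factor by its maximum over the mature rounds and sum over $b$. Definition 1 gives $\sum_{b\neq a}\overline M(a,b)\le\sigma(1+2\beta\ell)$. Since $\overline M(a,a)\le1$, the claim follows. In particular,
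$$\|\pi\overline M^k\|_1\le\lambda^k. \tag{7}$$

*Step 2: three kinds of walks.* For each $t$, let $Z^t_0,Z^t_1,\dots$ be a Markov chain with initial law $\pi$ and transition matrix $M_t$. By (3),
$$E_T=\sum_{t\le T}\sum_{k\ge0}\omega_k\,\mathbb E\,\chi_t(Z^t_k).$$

The terms with $k\ge K$ contribute at most $4T\sum_{k\ge K}\omega_k$.

Next, consider $k<K$ and the event that one of $Z^t_0,\dots,Z^t_k$ is young in round $t$. Because $\omega$ is nonincreasing,
$$\sum_{k<K}\omega_k\sum_{j\le k}\Pr[Z^t_j\text{ young}]\ \le\ K\sum_{j}\omega_j\Pr[Z^t_j\text{ young}]\ =\ K\sum_{a\text{ young in }t}w_t(a).$$
By (5), these events contribute at most $4K\theta T$.

Finally, consider $k<K$ and the event that $Z_0^t,\dots,Z_k^t$ are all mature in round $t$, with $Z_k^t=a$. Its probability is zero if $a$ is young. Otherwise it is at most $(\pi\overline M^k)(a)$, a bound that does not depend on $t$. By (6) and (7), these events contribute at most
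$$\sum_{k<K}\omega_k\sum_a(\pi\overline M^k)(a)\sum_{t:\ a\text{ mature in }t}\frac{2\beta w_t(a)}{N_t(a)}\ \le\ 2\beta\ell\,\lambda^{K-1}.$$
Adding the three contributions proves the lemma. ■

**Theorem 7** *Let $\Phi$ have spread at most $\sigma$, let the link be $(\beta,\delta)$-regular, and let $\theta,\ell,\lambda$ be as in Lemma 6. For every sequence of rewards in $[0,1]^A$ and every $T\ge1$, the following hold.*

*(a) For every integer $K\geq1$, damped regret matching satisfies*
$$\frac{\mathrm{Reg}_T}T\le\alpha+\delta+4(1-\alpha)^K+4K\theta+\frac{2\beta\ell\lambda^{K-1}}T .$$

*(b) Truncated regret matching with parameter $K$ satisfies*
$$\frac{\mathrm{Reg}_T}T\le\frac1{K+1}+\delta+4K\theta+\frac{2\beta\ell\lambda^{K-1}}T .$$

**Proof** In the damped version $w_t=q_t$, so the left side of Lemma 5 equals $\mathrm{Reg}_T$. Apply Lemmas 4 and 6, noting that $\sum_{k\ge K}\omega_k=(1-\alpha)^K$.

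In the truncated version, let $v_t=q_t-w_t$. This vector is nonnegative and has mass $1/(K+1)$. Since $\rho_t^\phi(a)\le1-r_t(a)$ and $1-r_t(a)\geq 0$,
$$\mathrm{Reg}_T\le\sum_aN_T(a)\max_\phi x_T^\phi(a)^++\sum_t v_t\cdot(\mathbf 1-r_t).$$
By Lemma 4, $D_t+v_t\cdot(\mathbf 1-r_t)\le1/(K+1)$. Lemmas 5 and 6 complete the proof. ■

## 5. Bounds on Specific Algorithms

We now exhibit two regular links and choose their parameters. We assume $\mu\geq2$. The proofs of regularity are in Appendix B.

### 5.1 Polynomial and Exponential Links

The first link weights transformations in proportion to $(x_i^+)^{p-1}$, as the usual polynomial link does. Its normalization keeps the agent at its current action when all regrets are small.

**Lemma 8** *For $p>2$ and $\zeta>0$, the gradient of $G(x)=\mu^{-1/p}\sqrt{\zeta^2+\|x^+\|_p^2}$ is regular, with $\beta=(p-1)\mu^{1/p}/\zeta$ and $\delta=\zeta+(\ln\mu)/p$.*

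**Lemma 9** *For $\eta>0$, the gradient of $G(x)=\frac1\eta\ln\big(1+\sum_ie^{\eta x_i}\big)$ is regular, with $\beta=\eta$ and $\delta=\ln(\mu+1)/\eta$.*

To reach a prescribed $\delta\le1$, take $\zeta=\delta/2$ and $p=2+2(\ln\mu)/\delta$ in Lemma 8, or $\eta=\ln(\mu+1)/\delta$ in Lemma 9. In either case $\beta=O(\delta^{-2}\ln\mu)$.

### 5.2 Choice of Parameters

Below, $C$ denotes an absolute constant.

**Theorem 10** *Let $\Phi$ have maximal activation $\mu\ge2$ and spread at most $\sigma$. With either link, suitably tuned, $\mathrm{Reg}_T\le\epsilon T$ holds in each of the following cases.*

*(a) The damped version with $\alpha=\epsilon/5$, for $0<\epsilon\le\frac12$ and all $T\ge(\sigma\epsilon^{-1}\ln\mu)^{C\epsilon^{-1}\ln(1/\epsilon)}$.*

*(b) The truncated version with $K=\lceil2/\epsilon\rceil$, for $0<\epsilon\le\frac12$ and all $T\ge(\sigma\epsilon^{-1}\ln\mu)^{C/\epsilon}$.*

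*(c) The truncated version with any $K\geq1$, for $\frac1{K+1}<\epsilon\le1$ and all $T\ge C_{K,\epsilon}\,\sigma^{K-1}(\ln\mu)^K$, where $C_{K,\epsilon}$ depends only on $K$ and $\epsilon$.*

*The tuning does not depend on $T$ or $\sigma$.*

**Proof** Apply Theorem 7 with the following choices.

- For (a), take $\delta=\epsilon/5$, $K=\lceil\frac5\epsilon\ln\frac{20}\epsilon\rceil$ and $\theta=\epsilon/(20K)$. Then $T\ge10\beta\ell\lambda^{K-1}/\epsilon$ suffices.
- For (b), take $\delta=\epsilon/6$ and $\theta=\epsilon/(24K)$. Then $T\ge12\beta\ell\lambda^{K-1}/\epsilon$ suffices.
- For (c), put $\epsilon'=\epsilon-\frac1{K+1}$, and take $\delta=\epsilon'/3$ and $\theta=\epsilon'/(12K)$. Then $T\ge6\beta\ell\lambda^{K-1}/\epsilon'$ suffices.

In each case, substitute $\beta=O(\delta^{-2}\ln\mu)$ and $\lambda=O(\sigma\ell\delta^{-2}\ln\mu)$. ■

### 5.3 Conditional Smooth Fictitious Play

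For swap regret with the exponential link, the rows (2) are logit responses:
$$M_{t+1}(a,b)\propto\exp\big(\eta\,\bar r_{t,a}(b)\big),\qquad \bar r_{t,a}=\frac1{N_t(a)}\sum_{s\le t}w_s(a)\,r_s. \tag{8}$$
The exact version is then the conditional smooth fictitious play of Fudenberg and Levine (1999), with each round credited to the actions in proportion to their probabilities. The damped version adds trembles and changes nothing else. A single tuning gives two guarantees, and the second adapts to unknown structure in the rewards.

**Corollary 11** *Let $n\ge3$ and $0<\epsilon\le\frac12$. Run damped conditional smooth fictitious play with uniform $\pi$, $\alpha=\epsilon/5$ and $\eta=5\epsilon^{-1}\ln n$. Its swap regret is at most $\epsilon T$ if either of the following holds.*

*(a) $T\ge(\epsilon^{-1}\ln n)^{C\epsilon^{-1}\ln(1/\epsilon)}$.*

*(b) $T\ge Cm\,\epsilon^{-2}\ln(1/\epsilon)\ln n$, where $A$ can be partitioned into $m$ classes within which rewards differ by at most $1/\eta$ in every round.*

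**Proof** Part (a) is Theorem 10(a). For part (b), let $b$ and $b'$ lie in the same class $S$. By (8), $M_t(a,b)\le eM_t(a,b')$ for all $a$. Since $\pi$ is uniform, $q_t(b)\le e\,q_t(b')$, and so $q_t(b)\le e/|S|$. By (5) and (6), $E_T\le4\theta T+2e\eta\ell m$. Apply Lemmas 4 and 5 with $\theta=\epsilon/20$. ■

Taking $m=n$ in (b) recovers the number of rounds of Blum and Mansour (2007), up to the factor $\ln(1/\epsilon)$.

Suppose that all players of a finite game with payoffs in $[0,1]$ use this procedure on their expected payoff vectors. By the usual correspondence between swap regret and equilibrium, their time-averaged joint distribution of play is an $\epsilon$-correlated equilibrium once (a) holds for every player.

## 6. Lower Bounds

In this section, we show that Corollary 11(a) fails without trembles, and that no algorithm improves on the order in Theorem 10(c).

### 6.1 Exact Fixed Points

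**Theorem 12** *Let $n\ge2000$ and $\eta>0$. There is a reward sequence in $[0,1]^A$ on which exact conditional smooth fictitious play, defined by (8) and $w_t=q_t=q_tM_t$, has swap regret at least $T/50$ for all $2\le T\le n/1000$.*

**Proof** Let $A=\{1,\dots,n\}$. Every $M_t$ is positive, so $q_t$ is unique and depends continuously on $M_t$. Also, $q_1$ is uniform.

First suppose that $\eta<20\ln n$. In every round, give action 1 reward $1/40$ and all other actions reward $0$. Every row gives action 1 probability at most $\sqrt n/(n-1)\le1/5$, so $q_t(1)\le1/5$. The regret to action 1 is therefore at least $T/50$.

Now suppose that $\eta\ge20\ln n$. Put
$$T_0=\lfloor n/1000\rfloor,\qquad \kappa=20/n,\qquad \xi=e^{-3\eta/10}\le n^{-6}.$$
In round $t\le T_0$, set $r_t(t+1)=\frac34+s_t$ and $r_t(t+2)=\frac34-s_t$, where $s_t\in[-\frac14,\frac14]$. All other rewards are zero. We will choose the $s_t$ so that, for $2\le t\le T_0$,
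$$q_t(t+1)=\kappa,\qquad q_t(a)\le2\kappa\ \text{ for }2\le a<t,\qquad q_t(a)\le\xi\ \text{ for }a\notin\{2,\dots,t+1\}. \tag{9}$$
These conditions imply $q_t(t)\ge1-2\kappa T_0-n\xi\ge0.95$.

Let $1\le t<T_0$, and suppose that $s_1,\dots,s_{t-1}$ have been chosen so that (9) holds in rounds $2,\dots,t$. Say that row $a$ *follows round $u$* if $q_u(a)\ge0.9N_t(a)$. By (9), every row follows some round:

- A row $a\in\{2,\dots,t\}$ follows round $a$. Its weight in that round is at least $0.95$, and its other weights total at most $2\kappa T_0\le0.04$.
- Row $t+1$ follows round $t$. This is trivial for $t=1$. For $t\ge2$, its weight in that round is $20/n$, and its other weights total at most $1/n+t\xi\le2/n$.
- Every other row follows round 1. Its weight in that round is $1/n$, and its other weights total at most $t\xi$.

If row $a$ follows round $u$, then $\|\bar r_{t,a}-r_u\|_\infty\le0.1$. Hence, by (8),
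$$r_u(b)\le\max_{b'}r_u(b')-\tfrac12\quad\Longrightarrow\quad M_{t+1}(a,b)\le\xi. \tag{10}$$
In particular, (10) applies to every $b\notin\{u+1,u+2\}$.

Write $q=q_{t+1}$. Two bounds hold for every choice of $s_t$. First, (10) and stationarity give
$$q(b)\le\xi\qquad\text{for }b\notin\{2,\dots,t+2\}. \tag{11}$$
Second, let $2\le a\le t$ and $S=\{2,\dots,a\}$. Each of the rows $a,\dots,t+1$ puts mass at most $n\xi$ on $S$. So the stationary flow out of $S$ is at least $q(a)-n\xi$. Using (11), the flow into $S$ is at most $q(t+2)+2n\xi$. The two flows are equal, and therefore
$$q(a)\le q(t+2)+3n\xi. \tag{12}$$

We now vary $s_t$. If $s_t=\frac14$, then (10) applies to $b=t+2$ in every row, so $q(t+2)\le\xi<\kappa$.

If $s_t=-\frac14$, then row $t+1$ puts mass at least $1-n\xi$ on $t+2$. In that case (12) also holds for $a=t+1$. Summing over all actions gives $1\le(t+1)(q(t+2)+3n\xi)+n\xi$. Hence $q(t+2)\ge\frac1{t+1}-4n\xi>\kappa$.

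By continuity, some $s_t$ gives $q(t+2)=\kappa$. For that choice, (11) and (12) yield (9) in round $t+1$. This completes the induction. We set $s_{T_0}=0$.

Finally, consider the swap $a\mapsto a+1\pmod n$. It gains zero in round 1, since $q_1$ is uniform. In each round $2\le t\le T_0$, it gains at least
$$q_t(t)\,r_t(t+1)-q_t\cdot r_t\ \ge\ 0.475-\kappa-\xi\ \ge\ 0.45 .$$
The swap regret is therefore at least $0.45(T-1)\ge T/5$. ■

### 6.2 Arbitrary Algorithms

**Theorem 13** *Fix an integer $K\ge1$ and $0<\epsilon<1/K$. There are constants $c,\mu_0>0$, depending only on $K$ and $\epsilon$, with the following property. For all $\mu\ge\mu_0$ and $\sigma\ge1$, there are an action set and a family $\Phi$, with maximal activation at most $\mu$ and spread at most $\sigma$, such that for every*
$$1\le T\le c\,\sigma^{K-1}(\ln\mu)^K,$$
*every algorithm has $\mathbb E\,\mathrm{Reg}_T>\epsilon T$ on some fixed reward sequence in $[0,1]^A$. For swap regret on $n\ge\mu_0$ actions, the same holds for $1\le T\le c(\ln n)^K$.*

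**Proof** Fix an integer $B>2K/(1/K-\epsilon)$, and let $\mu_0=B^K$. Put
$$J=\Big\lfloor\frac{\ln\mu}{K\ln B}\Big\rfloor,\qquad L=\lceil\sigma/K\rceil .$$
Write $[m]=\{1,\dots,m\}$, and call the elements of $W=[B]^J$ *words*.

*Actions and rounds.* An action consists of $K$ words and $K-1$ indices:
$$a=(s_1,\dots,s_K;\,i_1,\dots,i_{K-1})\in W^K\times[L]^{K-1}.$$
The rounds are the tuples $t=(j_1,c_1,\dots,j_{K-1},c_{K-1},j_K)$, with $j_k\in[J]$ and $c_k\in[L]$, in lexicographic order. There are $J^KL^{K-1}\ge c\,\sigma^{K-1}(\ln\mu)^K$ of them, for a suitable $c$. For $k\in[K]$, let $u_k=(j_1,c_1,\dots,j_{k-1},c_{k-1})$ be the corresponding prefix of $t$. Thus $u_1$ is empty.

*Transformations.* There is one transformation $\phi^y$ for each $y\in W^K$. In round $t$, it replaces the words of $a$ by $y$. If some $i_k\neq c_k$, it also replaces the first such $i_k$ by $c_k$. There are $B^{JK}\le\mu$ transformations. Each sends a given action to at most $1+(K-1)(L-1)\le\sigma$ actions over time.

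*Rewards.* For every prefix $u$ of the above form, draw a secret word $z_u\in W$ uniformly and independently. In round $t$, action $a$ faces $K$ tests:

- It passes test $k<K$ if $i_k=c_k$ and $s_k$ agrees with $z_{u_k}$ in the first $j_k-1$ letters.
- It passes test $K$ if $s_K$ agrees with $z_{u_K}$ in letter $j_K$.

Let $d_t(a)$ be the largest $d$ such that $a$ passes tests $1,\dots,d$. Set $r_t(a)=d_t(a)/K$.

*Lucky actions.* Call $a$ *lucky* in round $t$ if, for some $k\le K$, the words $s_k$ and $z_{u_k}$ agree in letter $j_k$. No reward before round $t$ depends on letter $j_k$ of $z_{u_k}$, so $q_t$ is independent of that letter. The expected mass that $q_t$ puts on lucky actions is therefore at most $K/B$.

*The comparator.* For each action $a$, define $y(a)=(y_1,\dots,y_K)$ recursively. Let $v_1$ be empty. Given $v_k$, set $y_k=z_{v_k}$. If $k<K$, let $h_k$ be the first position where $s_k$ and $y_k$ differ, or $J$ if they are equal, and set $v_{k+1}=(v_k,h_k,i_k)$. The choice $y(a)$ depends on the secrets but not on the round.

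Suppose that $a$ is not lucky in round $t$, and let $d=d_t(a)$. Then $d<K$. We claim that $v_k=u_k$ for all $k\le d+1$. This holds for $k=1$. If it holds for some $k\le d$, then $s_k$ agrees with $y_k=z_{u_k}$ before position $j_k$ and differs from it at that position. Thus $h_k=j_k$. Also $i_k=c_k$, so $v_{k+1}=u_{k+1}$, which proves the claim.

It follows that the first $d+1$ words of $\phi_t^{y(a)}(a)$ are the current secrets. Its first $d$ indices are correct. If $d+1<K$, then index $d+1$ either was already correct or is corrected by the transformation. So the image passes tests $1,\dots,d+1$, and the instantaneous regret is at least $1/K$.

On lucky actions, the instantaneous regret is at least $-1$. Averaging over the secrets, we obtain
$$\mathbb E\,\mathrm{Reg}_T\ge T\Big(\frac1K-\frac{2K}B\Big)>\epsilon T .$$
Some fixed choice of the secrets attains this bound.

For swap regret, take $\mu=n$ and $L=1$. The transformations are then the constant maps on $B^{JK}\le n$ actions. Duplicating actions brings their number to exactly $n$ without affecting the argument. ■

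### 6.3 Summary of Bounds

Table 1 collects the results. For fixed $\epsilon\in(\frac1{K+1},\frac1K)$, its last two lines match. Thus, after $(\ln n)^s$ rounds, for any fixed non-integer $s>0$, the minimax average swap regret tends to $1/\lceil s\rceil$ as $n\to\infty$.

Table 1: Worst-case number of rounds for average regret $\epsilon$. The last two lines assume $\frac1{K+1}<\epsilon<\frac1K$. The lower bounds assume that $n$ or $\mu$ is large.

| Algorithm | Swap regret | Activation $\mu$, spread $\sigma$ |
|---|---|---|
| Exact, exponential link, $\epsilon<\frac1{50}$ | $\Omega(n)$ | |
| Damped, $\epsilon\le\frac12$ | $(\epsilon^{-1}\ln n)^{O(\epsilon^{-1}\ln(1/\epsilon))}$ | $(\sigma\epsilon^{-1}\ln\mu)^{O(\epsilon^{-1}\ln(1/\epsilon))}$ |
| Truncated | $O_\epsilon(\ln^Kn)$ | $O_\epsilon(\sigma^{K-1}\ln^K\mu)$ |
| Any | $\Omega_\epsilon(\ln^Kn)$ | $\Omega_\epsilon(\sigma^{K-1}\ln^K\mu)$ |

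## 7. Related Work

**Fixed-Point Algorithms** Playing the stationary distribution of a matrix built from conditional regrets or rewards goes back to Foster and Vohra (1999), Fudenberg and Levine (1999), and Hart and Mas-Colell (2001). Blum and Mansour (2007) give each action its own learner and weight its feedback by that action's probability, as we do. We take link functions, Gordon triples and the maximal activation from Greenwald, Li and Marks (2006), who build on Cesa-Bianchi and Lugosi (2003) and Gordon (2005). Lemma 5 is a potential argument of the kind used in these papers. The new ingredient in the upper bound is Lemma 6.

**Inexact Fixed Points** Young (2004) and Greenwald, Li and Schudy (2008) use power iteration to save computation. Zhang et al. (2024) average the iterates of a map to obtain a fixed point in expectation, by the telescoping identity that we use in Lemma 4. Damping toward a fixed distribution is familiar from PageRank (Brin and Page, 1998). In these learning algorithms, inexactness serves to make each round cheaper. Corollary 11 and Theorem 12 show that it can also reduce the number of rounds exponentially.

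**Large Action Sets** The closest results are those of Dagan et al. (2024) and Peng and Rubinstein (2024), who reach average swap regret $\epsilon$ in $(\log n/\epsilon)^{O(1/\epsilon)}$ rounds. Their algorithms also mix several levels whose rewards telescope. Their analysis uses the fact that a fixed swap maps a frozen strategy to a fixed strategy, so it does not apply as stated to time-varying transformations.

For $\epsilon\in(\frac1{K+1},\frac1K)$, the theorem of Dagan et al. gives $O_\epsilon(\ln^{K+1}n)$ rounds. We save one logarithm by playing a final iterate that is not counted in the weights, a device that is not specific to regret matching. Their algorithm is cheaper per round, at amortized time $O(n)$. Fishelson and Mohri (2026) give a tree-free algorithm for high-dimensional calibration and approachability, based on harmonic averages of past outcomes.

**Lower Bounds** Peng and Rubinstein prove that swap regret is $\Omega(\min\{T/\log T,\sqrt{n^{1-o(1)}T}\})$, and Dagan et al. prove a related bound. For fixed $\epsilon$, these statements do not force the number of rounds to grow with $n$. Theorem 13 borrows their idea of a tree of time scales with rewards that increase with depth. Its gradually revealed words supply a factor of $\ln\mu$ at each level, and its indices supply the dependence on $\sigma$.

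**Regret Frameworks** Activation functions and time-varying rules appear in Lehrer (2003), Cesa-Bianchi and Lugosi (2003), and Blum and Mansour (2007). Treating all assignments of menu entries to actions as a finite family of rules gives a bound of order $n\epsilon^{-2}\ln\mu$ rounds. Theorem 10 removes the dependence on $n$. Theorem 13 shows that a polynomial dependence on the spread must take its place.

## 8. Conclusion

We showed that regret matching with a regular link has a conditional regret bound that is independent of the number of actions, provided that its Markov chain is damped or stopped early. For fixed accuracies other than the values $1/K$, the truncated algorithm needs the optimal number of rounds up to constant factors. For conditional smooth fictitious play, removing the damping raises the number of rounds from polylogarithmic to at least linear.

Three questions remain. We have not determined the optimal number of rounds at $\epsilon=1/K$. We do not know whether the factor $\ln(1/\epsilon)$ in the exponent for the damped algorithm is necessary. Nor do we know how quickly $\alpha$ may vanish with $n$ before the benefit of trembling is lost.

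## A. Link Functions

**Proof of Lemma 3** For any $y$, convexity and Definition 2(ii) give
$$G(x)+g(x)\cdot(x'+y-x)\le G(x'+y)\le G(x')+g(x')\cdot y+\tfrac\beta2\|y\|_\infty^2 .$$
Exchange $x$ and $x'$, replace $y$ by $-y$, and add the two inequalities. With $d=g(x)-g(x')$, the result is
$$2\,d\cdot y\le d\cdot(x-x')+\beta\|y\|_\infty^2 .$$
Let $s=\|x-x'\|_\infty$, which we may assume is positive, and take $y=s\,\mathrm{sign}(d)$. Then $2s\|d\|_1\le s\|d\|_1+\beta s^2$, so $\|d\|_1\le\beta s$. ■

## B. Gordon Triples

**Proof of Lemma 8** Let $F(x)=\|x^+\|_p^2$. For $p>2$, Lemmas 11 and 19 of Greenwald, Li and Marks (2006) state that $F$ is continuously differentiable and that
$$F(x+y)\le F(x)+\nabla F(x)\cdot y+(p-1)\|y\|_p^2 .$$

The function $G$ is convex, because it is a convex nondecreasing function of $\|x^+\|_p$. Its gradient is zero when $x^+=0$. Otherwise,
$$g_i(x)=\frac{\mu^{-1/p}\,(x_i^+)^{p-1}}{\|x^+\|_p^{p-2}\sqrt{\zeta^2+\|x^+\|_p^2}}\ \ge 0 .$$
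Hölder's inequality gives $\sum_i(x_i^+)^{p-1}\le\mu^{1/p}\|x^+\|_p^{p-1}$, which proves condition (i).

For (ii), apply $\sqrt v\le\sqrt u+(v-u)/(2\sqrt u)$ with $u=\zeta^2+F(x)$ and $v=\zeta^2+F(x+y)$. This gives
$$G(x+y)\le G(x)+g(x)\cdot y+\frac{\mu^{-1/p}(p-1)}{2\zeta}\|y\|_p^2 .$$
Condition (ii) follows from $\|y\|_p^2\le\mu^{2/p}\|y\|_\infty^2$.

For (iii), let $x\in[-1,1]^\mu$. Then
$$G(x)-G(0)\ \ge\ \mu^{-1/p}\max_ix_i^+-\zeta\ \ge\ \max_ix_i^+-\frac{\ln\mu}p-\zeta .$$
■

**Proof of Lemma 9** The gradient is $g_i(x)=e^{\eta x_i}/(1+\sum_je^{\eta x_j})$, which is nonnegative and satisfies (i). The second derivative of $G$ in direction $y$ equals $\eta\,\mathrm{Var}(Y)$, where $Y=y_i$ with probability $g_i(x)$ and $Y=0$ otherwise. This lies between $0$ and $\eta\|y\|_\infty^2$, which proves convexity and (ii). Finally, $G(x)\ge\max_ix_i^+$ and $G(0)=\ln(\mu+1)/\eta$, which proves (iii). ■
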